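# Estimation of the slope under multiple change points in the intercept: minimax rate, disconnected confidence sets and failure of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider a linear trend observed at $n$ times with step $\Delta$, in independent Gaussian noise of known variance $\sigma^2$. The intercept has at most $K$ change points, at least $L\ge 6$ observations apart, with unknown positions and arbitrary sizes. For $N=n/L$ and $1\le K\le N$, we prove that the minimax error on the slope is of order
$$\frac{\sigma}{\Delta n^{3/2}}\min\Big\{\frac{K^{3/2}}{\sqrt{\log (eK)}},\ K^{1/2}N^{5/6}\Big\}.$$
When $K$ and $L$ are known, a randomized estimator attains it in linear time. For confidence sets, the optimal size is obtained by replacing $K^{1/2}N^{5/6}$ with $N^{5/4}$, so that two intervals can be polynomially shorter than one. Finally, we give two classes, one restricting only the number of changes and the other only their spacing, whose union is harder than either by a factor $N^{1/72}$, up to a logarithm.

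## 1. INTRODUCTION

Geodetic and climatic records often combine a steady trend with level shifts, caused for instance by changes of instrument. Locating the shifts requires the slope, while shifts that go unnoticed bias the slope. See Blewitt et al. (2016) for a median-based estimator and Masson et al. (2019) for a simulation study.

The same difficulty arises in the Filtered Derivative with p-Value method of Bertrand, Fhima and Guillin (2010). Their Corollary 4.2 treats changes in the intercept with an unknown slope $a$ and a window $A$. It assumes an estimator such that
$$|\hat a-a|\,A^{3/2}\Delta\sqrt{\log n}\to0, \tag{1.1}$$
and it is stated under the hypothesis of no change. The method also needs prior knowledge of the minimal spacing, and the automatic choice of $A$ is left open. We ask how well $a$ can be estimated when changes are present, and how much prior knowledge matters.

The classical theory of Bai and Perron (1998) concerns a fixed number of detectable breaks. Common coefficients are then estimated as if the breaks were known. For arbitrary jumps, model selection bounds of the type in Lebarbier (2005) lead to a slope error of order $K^{3/2}\sqrt{\log(en/K)}$, in units of $\sigma/(\Delta n^{3/2})$. A median of local slopes removes the logarithm.

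The closest minimax result that we know of is due to Kotekal and Gao (2024), following Cai and Jin (2010). They estimate a Gaussian location when a fraction of the means is shifted. Their Fourier ideas give the first term of our upper bound and inspire Lemma 5.2, but their model has no spacing constraint. Spacing was used by Müller and Stadtmüller (1999) and Hao et al. (2021) to obtain quadratic identities for the noise variance. Sixth roots caused by third moments are familiar in mixture models (Wu and Yang, 2020; Bandeira et al., 2020).

Our first result is the joint dependence of the error on $K$ and $L$, with no logarithmic gap. The spacing brings no gain until $K$ is about $N^{5/6}$. Between $N^{5/6}$ and $N$, the two constraints together give a better rate than either does alone. The second result shows that, in this range, the error comes from an ambiguity between two well-determined values of the slope. The third shows that no automatic tuning attains the optimal rate in all classes at once.

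Section 2 describes the model and the estimators. Section 3 states the theorems, and Section 4 returns to condition (1.1). The proofs are in Section 5.

## 2. DESCRIPTION OF THE MODEL AND OF THE ESTIMATORS

#### The model:

We observe
$$Y_i=a\,i\Delta+b_i+e_i,\qquad 1\le i\le n,$$
where the $e_i$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma$ is known. An index $\tau$ is a change point if $b_\tau\ne b_{\tau+1}$. For integers $K$ and $L$, let $\mathcal B(K,L)$ be the set of $b\in\mathbb R^n$ with at most $K$ change points, any two being at least $L$ apart. Thus $\mathcal B(K,1)$ restricts only their number and $\mathcal B(\infty,L)$ only their spacing. Put
$$N=n/L,\qquad \delta_n=\sigma/(\Delta n^{3/2}).$$

The minimax error over a class $\mathcal B$ is
$$\mathcal R(\mathcal B)=\inf\Big\{r:\ \text{some }\hat a\text{ satisfies }\sup_{a\in\mathbb R,\,b\in\mathcal B}\mathbb P(|\hat a-a|>r)\le 0.1\Big\}.$$
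The minimax size $\mathcal S(\mathcal B)$ is the infimum of $\sup_{a,b}\mathbb E\,\mathrm{Leb}(\hat I)$ over random sets $\hat I$ that contain $a$ with probability at least $0.9$, for all $a$ and all $b\in\mathcal B$. Randomization is allowed. In the rest of this section and in the proofs, we rescale so that $\sigma=\Delta=1$.

#### Filtered Derivative:

Let $D(k,A)$ be the mean of $Y$ on $(k,k+A]$ minus its mean on $(k-A,k]$. A statistic is called *clean* if $b$ is constant on the observations it uses. A clean $D(k,A)$ has expectation $aA$. For $L\ge6$, set
$$\ell=\lfloor L/6\rfloor,\qquad U_j=\sqrt\ell\,D(j\ell,\ell),\qquad \beta=a\ell^{3/2}.$$
The variables $U_j,U_{j+2},U_{j+4}$ are independent with variance $2$. If $b\in\mathcal B(\infty,L)$, at least two of them are clean and have mean $\beta$.

#### Procedure 1: using the spacing

1. Form the triples $(U_{6k+1},U_{6k+3},U_{6k+5})$, $0\le k<\lfloor N\rfloor$. The pilot $\tilde\beta$ is the median of their medians.
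2. Let $\hat\Pi(z)$ be the average over triples of the cubic $\prod(z-e^{iU/2})$, where $U$ runs through the triple.
3. To each of the two roots $z$ of $\hat\Pi'$, associate the point of $2\arg z+4\pi\mathbb Z$ nearest to $\tilde\beta$. This gives two candidates for $\beta$.
4. The estimate $\hat\beta$ is the candidate whose root has the smaller value of $|\hat\Pi|$.

#### Procedure 2: using the number of changes ($K\le n/8$)

1. Put $A=\lfloor n/(8K)\rfloor$ and $V_k=\sqrt{A/2}\,D((2k-1)A,A)$ for $1\le k\le4K$. Clean values have law $\mathcal N(\beta_2,1)$, with $\beta_2=aA^{3/2}/\sqrt2$. The pilot $\tilde\beta_2$ is the median of the $V_k$.
2. Put $\Omega=\frac12\sqrt{\log K}$. For $y\in\frac14\mathbb N\cap[0,\Omega]$, compute $\hat\phi(y)=e^{y^2/2}(4K)^{-1}\sum_ke^{iyV_k}$.
3. Estimate $\beta_2$ by minimizing $\max_y|\hat\phi(y)-e^{iyt}|$, with $t$ in a grid of mesh $1/(10\Omega)$ in $[\tilde\beta_2-2,\tilde\beta_2+2]$.

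#### Procedure 3: using both ($K\le N/100$)

Put $M=\lfloor N/K\rfloor$ and $\beta_3=M^{3/2}\beta$. Take $4K$ consecutive blocks of $(M+3)\ell$ observations, and renumber the $U_j$ inside each block as $U_1,\dots,U_{M+2}$. Let $w_1,\dots,w_M$ be proportional to $\min(j,M+1-j)$, with sum $1$. Each block gives
$$f=M^{3/2}\sum_jw_j\frac{U_j+U_{j+2}}2,\qquad Q=M^3\sum_jw_jU_jU_{j+2},\qquad E=\frac1M\sum_{j\le M+2}U_j^2 .$$
We use four independent copies of the data, each with noise variance $4$. They are obtained by adding three simulated noise vectors, with signs from a Hadamard matrix of order four. The constants $C_1,C_2$ below are fixed in the proof.

1. On copy 1, estimate $\beta_3$ by the median of the $f_k$. Subtract the corresponding line from the other copies.
2. On copy 2, put $\kappa_k=1$ if $|f_k|\le C_2$ and $E_k\le C_2$, and $\kappa_k=0$ otherwise.
3. With $f_k,Q_k$ from copy 3 and $f_k^*$ from copy 4, form
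$$G(t,s)=\frac1{4K}\sum_k\kappa_k\,(Q_k-2tf_k+t^2)(f_k^*-s).$$
4. Add to the pilot a minimizer $\hat t$ of $G(t,0)^2+G(t,1)^2$ over $|t|\le C_1$.

## 3. THEORETICAL RESULTS

Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

### 3.1 Minimax rate

**Theorem 3.1 (Estimation of the slope).** *For $L\ge6$ and $1\le K\le N$,*
$$\mathcal R(\mathcal B(K,L))\asymp\delta_n\min\Big\{\frac{K^{3/2}}{\sqrt{\log(eK)}},\ K^{1/2}N^{5/6}\Big\}.\tag{3.1}$$
*The upper bound is attained in $\mathcal O(n)$ operations by a randomized estimator that uses $\sigma$, $K$ and $L$.*

**Remark 3.1.** With known change points, least squares has error $\mathcal O(\delta_nK)$. With unknown ones, take $K\asymp N^{8/9}$. Up to a logarithm, Procedures 1 and 2 then both give $\delta_nN^{24/18}$, whereas the optimal error is $\delta_nN^{23/18}$.

### 3.2 Confidence sets

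**Theorem 3.2 (Two intervals against one).** *For $L\ge6$ and $1\le K\le N$,*
$$\mathcal S(\mathcal B(K,L))\asymp\delta_n\min\Big\{\frac{K^{3/2}}{\sqrt{\log(eK)}},\ N^{5/4}\Big\},\tag{3.2}$$
*and a union of at most two intervals attains this order. If the confidence set must be an interval, the optimal order is (3.1).*

For $K\ge N^{5/6}\sqrt{\log(eN)}$, requiring an interval therefore costs a factor of order $(K/N^{5/6})^{1/2}$.

### 3.3 Adaptation

**Theorem 3.3 (Polynomial cost of adaptation).** *Let $L\ge6$, let $N$ exceed an absolute constant, and let $K=\lfloor N^{8/9}\rfloor$. Then $\mathcal R(\mathcal B(K,1))$ and $\mathcal R(\mathcal B(\infty,L))$ are both at most $C\delta_nN^{4/3}$, whereas*
$$c\,\delta_n\frac{N^{4/3+1/72}}{\sqrt{\log N}}\le\mathcal R\big(\mathcal B(K,1)\cup\mathcal B(\infty,L)\big)\le C\delta_nN^{4/3+1/72}.$$

The lower bound covers every estimator, including those that select their windows from the data. For the general theory of linear functionals over unions of classes, see Cai and Low (2004).

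## 4. CHANGE IN THE INTERCEPT WITH UNKNOWN SLOPE

The Filtered Derivative with window $A_n$ is designed for changes at least $2A_n$ apart.

**Corollary 4.1 (Condition (1.1) in the presence of changes).** *Fix $\sigma$ and let $3\le A_n\le n/2$. Some estimator satisfies (1.1) in probability, uniformly over $a\in\mathbb R$ and $b\in\mathcal B(\infty,2A_n)$, if and only if $A_n(\log n)^3/n\to0$.*

## CONCLUSION

A bound on the number of changes and a bound on their spacing carry different information about the slope. The spacing alone confines the slope to two short intervals, and the number of changes helps to choose between them. Not knowing which of the two bounds holds can cost a power of $N$.

We have not determined the constants, nor whether $1/72$ is the largest exponent over all pairs of classes. Dependent errors are not treated.

## 5. PROOF

### Proof of Theorems 3.1 and 3.2: upper bounds

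We allow any error probability $\gamma\in(0,1)$, and in this part the constants may depend on $\gamma$. If $N$ is bounded in Procedure 1, or $K$ in Procedure 2, the pilot already has the required accuracy and we return it. So we may assume that they are large.

**Procedure 1.** The median of a triple lies between two clean values. By Chebyshev's inequality, it is within $4$ of $\beta$ with probability at least $3/4$. Hence $|\tilde\beta-\beta|\le4$ with probability at least $1-e^{-cN}$.

By independence within triples,
$$\Pi(z):=\mathbb E\hat\Pi(z)=(z-z_0)^2(z-z_0'),\qquad z_0=e^{-1/4}e^{i\beta/2},\quad|z_0'|\le1 .$$
With probability at least $1-\gamma/2$, the coefficients of $\hat\Pi-\Pi$ are at most $\eta=CN^{-1/2}$ in modulus. The roots $z_1,z_2$ of $\hat\Pi'$ have modulus at most $3$, and
$$3|z_0-z_1||z_0-z_2|=|\hat\Pi'(z_0)|\le C\eta .$$
So one root is within $C\sqrt\eta$ of $z_0$, and $|\hat\Pi|\le C\eta$ at this root. The selected root $\hat z$ therefore satisfies $|\Pi(\hat z)|+|\Pi'(\hat z)|\le C\eta$. The identity
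$$(z-z_0)^3=(z-z_0)\Pi'(z)-2\Pi(z)$$
gives $|\hat z-z_0|\le C\eta^{1/3}$.

Since $4<2\pi$, the pilot selects the correct branch of the argument. Thus $|\hat\beta-\beta|\le CN^{-1/6}$, and one candidate is within $CN^{-1/4}$ of $\beta$. For $a$, these errors are $C\delta_nN^{4/3}$ and $C\delta_nN^{5/4}$.

**Procedure 2.** At least three quarters of the $V_k$ are clean. Hence $|\tilde\beta_2-\beta_2|\le2$ with probability at least $1-e^{-cK}$, and $|\mathbb E\hat\phi(y)-e^{iy\beta_2}|\le1/2$. Also $\operatorname{Var}\hat\phi(y)\le K^{-3/4}$. With probability tending to one, we therefore have $|\hat\phi(y)-e^{iy\beta_2}|\le3/4$ at all the frequencies used.

The minimizer $t$ then satisfies $|e^{iy(t-\beta_2)}-1|\le1.6$, which excludes $y|t-\beta_2|\in[2,4]$. Along the frequencies, $y|t-\beta_2|$ starts at $0$ and increases by steps of at most $1$. So it stays below $2$, and $|t-\beta_2|\le C/\Omega$. The error on $a$ is at most $C\delta_nK^{3/2}/\sqrt{\log K}$, over all of $\mathcal B(K,1)$.

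**Procedure 3.** In a given block, put $\vartheta=\mathbb Ef$ and $\bar E=M^{-1}\sum_j(\mathbb EU_j)^2$. Since $(\mathbb EU_j-\beta)(\mathbb EU_{j+2}-\beta)=0$,
$$\mathbb EQ=2\beta_3\vartheta-\beta_3^2.\tag{5.1}$$
The weights are at most $C/M$ and, extended by zero, have increments at most $C/M^2$. Summation by parts gives $\operatorname{Var}f\le C$. The terms of $Q$ are 3-dependent, so $\operatorname{Var}Q\le CM^5(1+\bar E)$.

At least three quarters of the blocks are clean and have $\vartheta=\beta_3$. By Markov's inequality, the pilot is within some constant $C_1$ of $\beta_3$ with probability at least $1-\gamma/2$. Conditioning on copy 1, we may assume $|\beta_3|\le C_1$.

Choose $C_2$ so that $\pi_k=\mathbb E\kappa_k\ge1/2$ for clean blocks. Suppose a block with large $\vartheta^2+\bar E$ is kept. Then the noise in $f$, or the norm of the noise in $M^{-1/2}(U_j)_j$, exceeds $c(\vartheta^2+\bar E)^{1/2}$. Both have bounded fourth moments, so
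$$\pi_k\le C(1+\vartheta_k^2+\bar E_k)^{-2}.$$
Every coefficient of $G$ therefore has variance at most $CM^5/K$, whatever the jump sizes. With probability at least $1-\gamma/2$, all are within $\eta=C(M^5/K)^{1/2}$ of their means. By (5.1), the mean polynomial is
$$\bar G(t,s)=\frac{2(\beta_3-t)}{4K}\sum_k\pi_k\Big(\vartheta_k-\frac{\beta_3+t}2\Big)(\vartheta_k-s).$$
It vanishes at $t=\beta_3$, so $|\bar G(\hat t,s)|\le C\eta$ for $s=0,1$. Being affine in $s$, it obeys the same bound at $s=(\beta_3+\hat t)/2$. There all terms of the sum are nonnegative, and the clean blocks alone give $|\bar G|\ge\frac3{16}|\hat t-\beta_3|^3$. Hence $|\hat t-\beta_3|\le CN^{5/6}/K$. Since $M\ell\asymp n/K$, the error on $a$ is at most $C\delta_nK^{1/2}N^{5/6}$.

**Choice of procedure.** If $K>N/100$, Procedure 1 gives both (3.1) and (3.2). Otherwise, for (3.1), use whichever of Procedures 2 and 3 has the smaller bound. For (3.2), use an interval around the output of Procedure 2, or two intervals around the candidates of Procedure 1.

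Medians take linear time. Procedure 2 takes $\mathcal O(n+K\sqrt{\log K})$ operations, and it is selected only if $K\le CN^{5/6}\sqrt{\log(eN)}$. The total is $\mathcal O(n)$. ∎

### Proof of Theorems 3.1 and 3.2: lower bounds

We first build, on one block, random signals with different slopes and almost the same noisy law (Lemma 5.2). We then enforce the spacing, by merging nearby jumps and coupling adjacent blocks. Lemmas 5.3 and 5.4 bound the effect on one block, and Lemma 5.5 combines the blocks.

We write $\varphi$ for the standard Gaussian density. The first lemma is a standard moment comparison; see Wu and Yang (2020) and Bandeira et al. (2020).

**Lemma 5.1.** *Let $\pi$ be a probability measure on a Euclidean space, with mean $\bar g$ and $\int|g-\bar g|^2d\pi\le4$. For every compactly supported finite signed measure $\lambda$,*
$$\int\frac{(\lambda*\varphi)^2}{\pi*\varphi}\le e^2\sum_{j\ge0}\frac1{j!}\Big|\int(g-\bar g)^{\otimes j}d\lambda\Big|^2 .$$

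***Proof of Lemma 5.1.*** Jensen's inequality gives $\pi*\varphi\ge e^{-2}\varphi(\cdot-\bar g)$. Moreover
$$\int\frac{(\lambda*\varphi)^2}{\varphi(\cdot-\bar g)}=\iint e^{\langle g-\bar g,\,g'-\bar g\rangle}\,d\lambda(g)\,d\lambda(g').$$
Expand the exponential. ◆

**An unconstrained block.** Let $H=\lceil C_0n/K\rceil$ be the block length, and put $h=2L/H$. The absolute constant $C_0\ge20$ is fixed later, and the constants in the lemmas do not depend on it. We have $1/H\le h\le2K/(C_0N)$.

For $T\in(0,1)$, define $\psi_T\in\mathbb R^H$ by
$$\psi_T(i)=H^{-1/2}\big(i/H-\mathbf 1\{T\le i/H\}\big).$$
Then $|\psi_T|\le1$, $\int_0^1\psi_T\,dT=0$ and $|\psi_T-\psi_{T'}|^2\le\min(1,|T-T'|+1/H)$.

Fix a real even Schwartz function $k_0$ whose Fourier transform $\chi(y)=\int e^{ixy}k_0(x)dx$ equals $1$ on $[-1,1]$. For $\theta\in[-1,1]$, the measure
$$\nu_\theta(dx)=\big(|k_0'(x)|-\theta k_0'(x)\big)dx$$
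is nonnegative, and $\int x\,d\nu_\theta=\theta$.

Let $0<\alpha\le1$. Take $J_1,\dots,J_{q-1}$ to be $\alpha$ times the points, in random order, of a Poisson process with intensity $\nu_\theta$. Add $J_q=\theta\alpha-\sum_{r<q}J_r$. With independent uniform positions $T_1,\dots,T_q$ in $(0,1)$, put
$$g^0=\sum_rJ_r\psi_{T_r},\qquad F^0_\theta=\mathbb E\,\varphi(\cdot-g^0).$$

**Lemma 5.2.** *For $\theta,\theta'\in[-1,1]$, we have $\int|F^0_\theta-F^0_{\theta'}|\le Ce^{-1/(4\alpha^2)}$.*

***Proof of Lemma 5.2.*** Condition on $T_q$ and put $d_T=\psi_T-\psi_{T_q}$. Since $\psi_{T_q}=-\int d_T\,dT$, the characteristic function of the noisy block is
$$\exp\Big(-\frac{|\xi|^2}2+\int_0^1\!\!\int\big(e^{i\alpha x\langle\xi,d_T\rangle}-1-i\alpha x\langle\xi,d_T\rangle\big)\nu_\theta(dx)\,dT\Big).$$
Its derivative in $\theta$ is $\int_0^1\Lambda(\langle\xi,d_T\rangle)\Psi_{\theta,T}(\xi)\,dT$, where
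$$\Lambda(y)=i\alpha y\,(\chi(\alpha y)-1)\,e^{-y^2/2}.$$
Here $\Psi_{\theta,T}$ is the characteristic function of $g^0$ plus an independent $\mathcal N(0,I-d_Td_T^\top)$ vector, which exists because $|d_T|\le1$.

The function $\Lambda$ vanishes on $|y|\le1/\alpha$. It is therefore the Fourier transform of a signed measure on $\mathbb R$ of total variation at most
$$C(\|\Lambda\|_2+\|\Lambda'\|_2)\le Ce^{-1/(4\alpha^2)}.$$
Mapping this measure onto $\mathbb Rd_T$ and convolving it with a probability does not increase its total variation. Integrate over $T$, $\theta$ and $T_q$. ◆

**Enforcing the spacing.** Put
$$S=\alpha+\sum_r|J_r|,\qquad s=\min(S,1),\qquad m=\lceil S^2\rceil,\qquad B=qm .$$
Each joint moment of $S/\alpha$ and $B$ is bounded uniformly in $\alpha$ and $\theta$. Note that $S\le s\sqrt m$. Call the block *regular* if $Bh\le1/2$.

In a regular block, link two positions when they are at most $h$ apart, and call the connected components *clusters*. Let $\tilde T_r$ be the position of the point with the lowest label in the cluster of $r$. Then $|\tilde T_r-T_r|\le qh\le1/m$. Set
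$$g=\sum_rJ_r\psi_{\tilde T_r}.$$
Put $u=0$ if no $T_r$ lies in the strip $(1-h,1)$. Otherwise, put $u=1$ if the point with the lowest label in this strip lies in its outer half, and $u=-1$ if not. Define $v$ in the same way from the strip $(0,h)$.

In an irregular block, put $g=\theta\alpha\psi_{T_1}$ and compute $u,v$ from $T_1$ alone.

Let $\mu_\theta$ be the law of the configuration $X=(J,T)$. Reflecting the points of a strip about its midpoint shows that $u$ and $v$ have mean zero. Generate successive blocks by the stationary Markov chain with marginal $\mu_\theta$ and kernel
$$\big(1-u(X)v(X')\big)\,\mu_\theta(dX').\tag{5.2}$$
Since $\sum_rJ_r=\theta\alpha$ and $\psi_T(H)=0$, the concatenation of the vectors $g$ is a line of slope $\theta\alpha H^{-3/2}$ plus a step function.

This step function belongs to $\mathcal B(\infty,L)$. Indeed, distinct jump positions in one block are more than $h$ apart. All points of a strip belong to one cluster, so a jump in the outer half of the right strip forces $u=1$. Likewise, one in the outer half of the left strip forces $v=1$. The kernel (5.2) forbids these two events at the same boundary. Jumps in adjacent blocks are thus at least $h/2=L/H$ apart.

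**Moments within a block.** Divide $(0,1)$ into $m$ equal cells. For a regular block, let $\omega$ consist of $J$ and of the cell of each $T_r$. For an irregular block, let $\omega=J$. In both cases $\mathbb P(v=0\mid\omega)\ge1/2$. Let $\bar g$ be $\mathbb E[g\mid\omega,v=0]$. When $S\le1$, we also allow $\bar g=0$.

**Lemma 5.3.** *We have $|g-\bar g|\le2s$, and the following bounds hold for $j\ge1$.*

*(a) If the block is regular or $S\le1$, then*
$$\big|\mathbb E[(g-\bar g)^{\otimes j}-(g^0-\bar g)^{\otimes j}\mid\omega]\big|\le(Cs)^jB^3h^{5/2}.$$
*The left side vanishes when $j=1$ and $S\le1$.*

*(b) For $w\in\{u,v,uv\}$, we have $\mathbb E[w\mid\omega]=0$ and*
$$\big|\mathbb E[w\,(g-\bar g)^{\otimes j}\mid\omega]\big|\le(Cs)^j(Bh)^{3/2}.$$

***Proof of Lemma 5.3.*** Consider first a regular block. Let $\Gamma(t)$ be the sum of $|J_r|$ over those $r$ whose cell is within $1/m$ of $t$. The $i$-th coordinates of $g-\bar g$ and $g^0-\bar g$ are bounded by $H^{-1/2}\Gamma(i/H)$. This envelope has Euclidean norm at most $S\sqrt{3/m+1/H}\le2s$, and $\Gamma\le S$.

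(a) Fix coordinates $i_1,\dots,i_j$ and put $t_l=i_l/H$. Call a cluster *bad* if its convex hull contains some $t_l$, together with either an interior cell boundary or a $t_{l'}$ with $l'\ne l$.

Condition further on the partition of the labels into clusters, and on the unordered set of positions of each cluster. The assignments of labels to positions are then independent across clusters. They are uniform in any cluster contained in one cell.

The coordinates $g(i_l)$ and $g^0(i_l)$ depend only on the assignment in the cluster whose hull contains $t_l$. If there is no such cluster, they are equal and deterministic. Suppose that no cluster is bad. Then the $j$ coordinates are conditionally independent, for $g$ as well as for $g^0$. They also have the same conditional means, because $T_r$ and $\tilde T_r$ are both uniform on the positions of the cluster. So the conditional expectations of the two products agree.

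The entry $(i_1,\dots,i_j)$ of the tensor in (a) is therefore bounded by
$$2H^{-j/2}\prod_l\Gamma(t_l)\ \mathbb P(\text{some cluster is bad}\mid\omega).$$
When $j=m=1$, no cluster can be bad, which proves the last assertion of (a).

If a hull contains $t_l$, then almost surely two points lie within $h$ of $t_l$. If that hull is also longer than $h$, three points lie within $2h$ of $t_l$. The conditional density of each position is at most $m$. Hence the probability above is at most
$$C\sum_l\big[(Bh)^3+(Bh)^2I_l\big],$$
where $I_l$ indicates that $t_l$ is within $h$ of an interior cell boundary or of another $t_{l'}$.

Given the other coordinates, $I_l=1$ for at most $3(j+m)hH$ values of $i_l$. So the array $H^{-j/2}I_l\prod_{l'}\Gamma(t_{l'})$ has norm at most
$$(2s)^{j-1}S\sqrt{3(j+m)h}\le(Cs)^jm\sqrt h .$$
Summing over $l$ proves (a).

(b) Reflect the points of the right strip about its midpoint, or those of the left strip if $w=v$. Each strip lies in one cell, so this preserves the law given $\omega$. It changes the sign of $w$ and moves each $\tilde T_r$ by at most $(2q+1)h$. Hence it moves $g$ by at most $2S\sqrt{qh}\le2s\sqrt{Bh}$. Since $\mathbb P(w\ne0\mid\omega)\le Bh$, the norm in (b) is at most $j(2s)^j(Bh)^{3/2}$.

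For an irregular block, the proof of (b) applies to its single jump, whose size is at most $\alpha\le s$. If moreover $S\le1$, then $g$ and $g^0$ are centred given $J$ and bounded by $S$. In that case (a) follows from $Bh>1/2$. ◆

**Comparison of two blocks.** Fix $\theta,\theta'\in[-1,1]$. For $w\in\{1,u,v,uv\}$, put
$$F_w=\mathbb E_\theta[w\,\varphi(\cdot-g)].$$
Define $F_w'$ likewise under $\theta'$, with $(-u,-v)$ in place of $(u,v)$. This change of signs leaves (5.2) unchanged. Set
$$W=\mathbb E_\theta[\mathbf 1_{v=0}\,\varphi(\cdot-g)]+\mathbb E_{\theta'}[\mathbf 1_{v=0}\,\varphi(\cdot-g)],\qquad\|F\|_W^2=\int F^2/W.$$
Let $\zeta=\alpha^2$ if $\theta'=-\theta$, and $\zeta=1$ otherwise. Finally, let
$$\varepsilon=\zeta\alpha^4h^5+e^{-1/(4\alpha^2)}.$$

**Lemma 5.4.**

*(i) $\|F_w\|_W^2+\|F'_w\|_W^2\le C\alpha^2h^3$ for $w\in\{u,v,uv\}$.*

*(ii) $\|F_w-F_w'\|_W^2\le C\zeta\alpha^2h^3$ for $w\in\{u,v\}$.*

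*(iii) $F_1-F_1'=G_1+G_2$, with $\|G_1\|_W^2+\int|G_2|\le C\varepsilon$.*

***Proof of Lemma 5.4.*** By Cauchy–Schwarz, $(\mathbb EF_\omega)^2/\mathbb EW_\omega\le\mathbb E[F_\omega^2/W_\omega]$ for any functions $F_\omega$ and $W_\omega>0$. So we may condition on $\omega$ and apply Lemma 5.1, with $\pi$ the law of $g$ given $\omega$ and $v=0$. Lemma 5.3(b) then yields
$$\|F_w\|_W^2\le C\,\mathbb E[s^2B^3]\,h^3\le C\alpha^2h^3,$$
and the same holds for $F'_w$. This proves (i), and also (ii) when $\zeta=1$.

Next split $F_1-F^0_\theta$ according to the type of block. Irregular blocks with $S>1$ contribute a function whose $L^1$ norm is at most $2\mathbb E[S^6(2Bh)^5]\le C\alpha^6h^5$. Put in $G_2$ the difference of these contributions under $\theta$ and $\theta'$, together with $F^0_\theta-F^0_{\theta'}$. By Lemma 5.2, $\int|G_2|\le C\varepsilon$.

For the other blocks, Lemmas 5.1 and 5.3(a) give the conditional bound $CS^4B^6h^5$. Indeed, only the orders $j\ge2$ contribute if $S\le1$, and $s=1<S$ otherwise. Taking expectations proves (iii) when $\zeta=1$.

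Now let $\theta'=-\theta$. Then $\mu_{\theta'}$ is the image of $\mu_\theta$ under $J\mapsto-J$, which changes $g,g^0$ into $-g,-g^0$ and preserves $S,B,u,v$. Treat each $\omega$ together with its image. If $S\le1$, take the symmetrized $\pi$ and $\bar g=0$.

In (ii), the odd orders cancel because of our sign convention. Only $j\ge2$ remains, and the conditional bound is $CS^4B^3h^3$. In (iii), the even orders cancel. Only $j\ge3$ remains, and the conditional bound is $CS^6B^6h^5$. If $S>1$, these two bounds hold without any cancellation. Taking expectations completes the proof. ◆

Let $P_\theta$ be the law of the first $n_b=\lceil n/H\rceil$ noisy blocks.

**Lemma 5.5.** *If $C_0$ is large enough, then $\mathrm{TV}(P_\theta,P_{\theta'})^2\le Cn_b\,\varepsilon$.*

***Proof of Lemma 5.5.*** Under $\theta$, let $x\in[-1,1]$ be the posterior mean of $u$ in the last observed block, with $x=0$ initially. Under $\theta'$, let $x'$ be that of $-u$, computed from the same observations. By (5.2), the next block has conditional densities
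$$p=F_1-xF_v,\qquad p'=F_1'-x'F_v',$$
and $p+p'\ge W$. The updated posterior means satisfy
$$x_+\,p=F_u-xF_{uv}=:G,\qquad x'_+\,p'=F'_u-x'F'_{uv}=:G'.$$
Put
$$d=\int\frac{(p-p')^2}{p+p'},\qquad z=(x-x')^2+\zeta x^2 .$$

We have $p-p'=G_3+G_2$, where $G_3=G_1-x(F_v-F_v')-(x-x')F_v'$. Since $|p-p'|\le p+p'$, the integrand of $d$ is at most $4G_3^2/W+2|G_2|$. By Lemma 5.4,
$$d\le C(\varepsilon+\alpha^2h^3z).\tag{5.3}$$

Let $\bar p=(p+p')/2$ and $\varrho=(p-p')/(p+p')$. From $p=\bar p(1+\varrho)$ and $p'=\bar p(1-\varrho)$, we get
$$|x_+|\le|G|/\bar p+|\varrho|,\qquad|x_+-x_+'|\le|G-G'|/\bar p+2|\varrho| .$$
Lemma 5.4 also gives
$$\|G\|_W^2\le C\alpha^2h^3,\qquad\|G-G'\|_W^2\le C\alpha^2h^3(\zeta+x^2+x'^2).$$
Moreover $\alpha^2(x^2+x'^2)\le Cz$, and $p,p'\le2\bar p$. Therefore, under either law,
$$\mathbb E[z_+\mid\text{past}]\le C(\zeta\alpha^2h^3+\varepsilon)+Ch^3z .$$
Choose $C_0$ so that $Ch^3\le1/2$. By induction, $\mathbb Ez\le C(\zeta\alpha^2h^3+\varepsilon)$ at every step. Then (5.3) gives $\mathbb Ed\le C\varepsilon$.

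Let $\bar P$ be the law with conditional densities $\bar p$. We have $\chi^2(p\,\|\,\bar p)=\chi^2(p'\,\|\,\bar p)=d/2$. By the chain rule, both $\mathrm{KL}(P_\theta\|\bar P)$ and $\mathrm{KL}(P_{\theta'}\|\bar P)$ are at most $Cn_b\varepsilon$. Pinsker's inequality concludes. ◆

**End of the proof of Theorems 3.1 and 3.2.** Take $C_0$ large, and suppose first that $K$ exceeds a large constant. The expected number of changes is at most $n_b\mathbb Eq\le K/20$. Conditioning a prior on $\mathcal B(K,L)$ thus changes $P_\theta$ by at most $1/20$ in total variation. Also $n_b\le K$ and $n_bh^5\le K^6/N^5$. Put $a_0=\alpha H^{-3/2}\asymp\alpha\,\delta_nK^{3/2}$.

First choose, with $c$ small,
$$\alpha=c\min\{(\log eK)^{-1/2},\ N^{5/6}/K\}.$$
By Lemma 5.5 with $\zeta=\alpha^2$, the conditioned laws with slopes $\pm a_0$ are within $0.2$ in total variation. Hence $\mathcal R(\mathcal B(K,L))\ge a_0$. Under either law, a confidence interval contains both slopes with probability at least $0.6$, so its expected length is at least $1.2a_0$.

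Next choose
$$\alpha=c\min\{(\log eK)^{-1/2},\ N^{5/4}/K^{3/2}\}.$$
Now the conditioned law with slope $\theta a_0$ is within $0.2$ of the one with slope $0$, for every $\theta\in[-1,1]$. Under the latter, a confidence set contains each point of $[-a_0,a_0]$ with probability at least $0.7$. By Fubini's theorem, as in Pratt (1961), its expected measure is at least $1.4a_0$.

For bounded $K$, the same arguments apply with $b=0$ and $a_0=cn^{-3/2}$. ∎

### Proof of Theorem 3.3

The bounds for the two separate classes come from Procedures 1 and 2.

**Two priors with the same first three moments.** Take $H=20L$, $h=1/10$ and
$$\eta=\frac K{10N},\qquad\alpha=\frac{c\,(\eta^2/N)^{1/8}}{\sqrt{\log N}} .$$
Let $(T_k)$ be the chain with uniform marginals and transition density $1-u(T)v(T')$, where $u,v$ are computed from a single point. The first signal equals $\alpha\psi_{T_k}$ on block $k$. Its intercept lies in $\mathcal B(\infty,L)$, and its slope is
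$$\alpha H^{-3/2}\asymp\delta_nN^{97/72}/\sqrt{\log N}.$$

For the second signal, take three independent copies $(T_k^l)$ of this chain. Let $c_1,c_2,c_3$ be the roots of $x^3-x/(2\eta)-1/(3\eta)$. They are real because $\eta<1/6$, and
$$\sum_lc_l=0,\qquad\sum_lc_l^2=\sum_lc_l^3=1/\eta .$$
The vector $Z_k=\sum_lc_l\psi_{T_k^l}$ is a step function with at most three jumps, which starts from and returns to zero.

Place a *cut* after block $k$ whenever $u(T_k^l)=0$ for all $l$. Switch on each run of blocks between cuts, independently with probability $\eta$. The second signal is $\alpha Z_k$ on the blocks that are switched on, and zero elsewhere. Its slope is zero and its expected number of changes is at most $K/20$.

At a cut, the transition densities equal $1$. Given the cuts, the runs are therefore independent, and each is exchangeable in $l$. Since $\sum_lc_l=0$, each run of $(Z_k)$ is conditionally centred. So all moments of order at most three that involve different runs vanish, and switching multiplies the remaining ones by $\eta$.

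For $j\le3$, the $j$-th moment tensor of $(Z_k)$ is $\sum_lc_l^j$ times that of $(\psi_{T_k})$. Hence the two signals are centred and have the same second and third moments.

**Reduction to short windows.** We use the forgetting of hidden Markov filters (see Cappé et al., 2005), for which a direct argument is available here. Each signal is a function of a stationary Markov chain, whose state in the second case includes the switch. From any state, the next block avoids both strips with probability at least $0.8^3>1/2$, and the chain then regenerates. So the two-step kernel $\mathsf M$ contracts $L^1$ distances between probabilities by a factor $1/2$.

Every possible block signal $g$ is a combination of vectors $\psi_T$ whose coefficients have absolute sum at most $C\alpha\eta^{-1/2}\le N^{-1/12}$. Write $Y^{(k)}$ for the $k$-th noisy block. By Lévy's maximal inequality, $\sup_T|\langle\psi_T,Y^{(k)}\rangle|$ has sub-Gaussian tails. Outside an event of probability $N^{-3}$, all the likelihood factors $\exp(\langle g,Y^{(k)}\rangle-|g|^2/2)$ thus lie in $[0.98,1.02]$.

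Two steps of the filter then have the form $\nu\mapsto\nu\mathsf M_Y/(\nu\mathsf M_Y1)$, where each row of $\mathsf M_Y-\mathsf M$ has $L^1$ norm at most $1/20$. This map has Lipschitz constant at most
$$\frac{1/2+2/20}{19/20}<\frac23 .$$
Take an even $R\asymp\log N$, large enough. Outside the exceptional event, the law of a block given the whole past is within $N^{-3}$ of its law given the last $R$ blocks.

Summing over blocks, each of the two observation laws is within $CN^{-2}$, in total variation, of its Markov approximation of order $R$. This approximation preserves the laws of windows of $R+1$ blocks. By the chain rule, the Kullback divergence between the two approximations is at most $N$ times the divergence between the two window laws.

On a window, both signals have norm at most $1$, and the fourth power of the norm has mean at most $CR^2\alpha^4/\eta$. Their first three moments agree, so Lemma 5.1 bounds the divergence of the window laws by $CR^4\alpha^8/\eta^2$. The total is at most $Cc^8$.

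For small $c$, the two laws are therefore within $0.2$ in total variation, even after conditioning the second prior on $\mathcal B(K,1)$. The minimax error over the union is at least half the difference of the slopes.

**Upper bound for the union.** Let $x_k,x_k'$ be the means of $U_{6k+1},U_{6k+3}$. For $j=1,2$, let $M_j(t)$ be the average over $k$ of
$$\Big(\sin\frac{x_k-t}8\,\sin\frac{x_k'-t}8\Big)^j .$$
The coefficients of these trigonometric polynomials have bounded unbiased estimators, because $\mathbb Ee^{iyU}=e^{-y^2}e^{iy\mathbb EU}$. With probability at least $0.99$, the resulting $\hat M_j$ are uniformly within $\eta_0=CN^{-1/2}$ of $M_j$.

Accept the output $\hat\beta$ of Procedure 1 if some $t$ with $|t-\hat\beta|\le CN^{-1/6}$ satisfies $|\hat M_1(t)|\le\eta_0$ and $|\hat M_2(t)|\le\eta_0$. Otherwise use Procedure 2. We run both procedures with $\gamma=0.01$ and work on their events of success.

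On $\mathcal B(\infty,L)$, the value $t=\beta$ qualifies, so Procedure 1 is accepted.

On $\mathcal B(K,1)$, all but a fraction $C\eta$ of the triples are clean. The pilot is thus still within $4$ of $\beta$ with probability at least $1-e^{-cN}$, and a qualifying $t$ then satisfies $|t-\beta|\le11$. Applying Cauchy–Schwarz to the triples that are not clean gives
$$\tfrac12\sin^2\frac{t-\beta}8\le|M_1(t)|+\sqrt{C\eta M_2(t)}\le CN^{-11/36}.$$
So an accepted $\hat\beta$ has error at most $CN^{-11/72}$, that is, $C\delta_nN^{97/72}$ on the slope. If $\hat\beta$ is rejected, Procedure 2 has error at most $C\delta_nN^{4/3}$. ∎

### Proof of Corollary 4.1

Take $L=2A_n$. For every fixed error probability, Procedure 1 has error of order at most $\delta_nN^{4/3}$ on $\mathcal B(\infty,L)$. Theorem 3.1 with $K=\lfloor N\rfloor$ shows that no smaller order is possible. Finally,
$$\delta_nN^{4/3}\,A_n^{3/2}\Delta\sqrt{\log n}\asymp\sigma\big(A_n(\log n)^3/n\big)^{1/6}.\qquad∎$$
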